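# Rectified Actor-Critic and the Computational Complexity of Offline Correlated Equilibria

Claude

*Autonomous unpublished manuscript*

## Abstract

We propose REAC (Rectified Equilibrium Actor-Critic), an algorithm that learns a correlated equilibrium of a general-sum Markov game from offline data. The data need only cover one equilibrium and its unilateral deviations. Existing algorithms for this setting search over a whole policy class, and whether an efficient one exists has been open. REAC treats obedience as a safety constraint: a single actor faces an optimistic and a pessimistic critic for each player and pays a rectified penalty when a deviation looks profitable. For $m$ players and horizon $H$, we show the following. $(i)$ REAC runs in time polynomial of degree $O(\min\{m,H\})$. With two players it needs $\tilde O(H^3S(A_1+A_2)C/\epsilon^2)$ samples per step, where $C$ is the unilateral concentrability. $(ii)$ Its output has memory, and this is necessary: learning a Markov coarse correlated equilibrium is NP-hard with two players, three steps, constant $C$ and constant accuracy. $(iii)$ The degree is optimal up to a constant factor under the randomized Exponential Time Hypothesis, even for coarse correlated equilibria with unrestricted memory.

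## 1 Introduction

Correlated equilibria (CE) and coarse correlated equilibria (CCE) are the standard tractable goals in multi-agent reinforcement learning (RL). In a known finite-horizon game, backward induction finds them by solving one linear program per state and step. With online interaction, they can be learned in time polynomial in all parameters, including the number of players (Jin et al., 2021).

When interaction is costly or unsafe, the learner has only a fixed dataset. The usual requirement is then *unilateral coverage*: the data cover some equilibrium together with its single-player deviations (Cui and Du, 2022a). This is statistically sufficient in general-sum games (Cui and Du, 2022b; Y. Zhang et al., 2023). However, as Table 1 shows, these algorithms minimize an estimated gap over all candidate policies. Cui and Du (2022b) leave open whether a CE or CCE can be learned **efficiently**.

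We answer this question and draw an analogy with safe offline RL. The WSAC algorithm of Wei et al. (2024) trains an actor against two adversarial critics. It replaces the safety constraint by a pointwise rectified penalty, measured against a reference policy. The actor then solves a single optimization problem, so only the policy it is compared with has to be covered. We observe that a player's obedience constraint has the same form. The reference is the policy that would punish that player for deviating.

Our contributions are as follows.

1. We give an algorithm that learns a CE under unilateral coverage in polynomial time whenever the number of players **or** the horizon is fixed. *To our knowledge, no such algorithm was known even for two players.*
2. For two players, its sample complexity is smaller by a factor $SH$ than that of Cui and Du (2022b), whose inefficient algorithm returns a Nash equilibrium.
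3. We prove that no polynomial-time learner can always return a **Markov** CCE unless NP = RP. Online, this task is polynomial (Daskalakis et al., 2023).
4. We prove that the exponent $\min\{m,H\}$ is optimal for **every** form of output. In particular, the unrestricted problem is NP-hard.

**Table 1:** Offline equilibrium learning under unilateral coverage. Sample sizes are for two players and omit logarithms. In the first row, $H$ is the effective horizon and $C$ is a clipped coefficient. The size parameter $D$ is defined in Corollary 5.2.

| Result | Game | Output | Samples | Time |
|---|---|---|---|---|
| Yan et al. (2022) | zero-sum | Nash | $H^3S(A_1+A_2)C/\epsilon^2$ | polynomial |
| Cui and Du (2022b) | general-sum | Nash | $H^4S^2(A_1+A_2)C/\epsilon^2$ | policy search |
| Y. Zhang et al. (2023) | general-sum | Nash, CE, CCE | class-dependent | policy search |
| **Theorem 5.1** | general-sum | CE with memory | $H^3S(A_1+A_2)C/\epsilon^2$ | $D^{O(\min\{m,H\})}$ |
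| **Theorem 6.1** | general-sum | Markov CCE | any | NP-hard |
| **Theorem 6.2** | general-sum | any CCE | any | not $D^{o(\min\{m,H\})}$ |

## 2 Related Work

**Offline Markov games:** Cui and Du (2022b) introduced the practice of bounding the equilibrium gap by an optimistic deviation value minus a pessimistic on-path value. Y. Zhang et al. (2023) extended it to function approximation. We use it as well. Efficient algorithms are known for zero-sum games (Yan et al., 2022), for games of low interaction rank (Zhan et al., 2024), and for KL-regularized one-step games (Chen and Zhang, 2026). Nika et al. (2026) study CCE with corrupted preference feedback, which is a different data model.

**Equilibrium computation in known games:** Several of our tools come from this literature. Recursion on sets of continuation values is due to Abreu et al. (1990). Judd et al. (2003) approximate these sets along finitely many directions, and Marcet and Marimon (2019) use welfare weights as a state variable. Murray and Gordon (2007), H. Zhang et al. (2023) and Gan and Majumdar (2025) use value sets to compute correlated equilibria of stochastic games. B. Zhang and Sandholm (2022) optimize over mediated equilibria by linear programming on the game tree. All of these assume a known model.

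**Hardness:** Hardness is known for optimal CE in succinct games (Papadimitriou and Roughgarden, 2008), for stationary CCE (Daskalakis et al., 2023) and for sparse CCE (Foster et al., 2023). Each of these results asks for an equilibrium with an extra property. In Theorem 6.2 any CCE is acceptable, and the difficulty comes from partial coverage.

## 3 Preliminaries

### 3.1 Markov Game

A game has $m$ players, horizon $H$, a state space $\mathcal S$ of size $S$, and an initial state $s_1$. Player $i$ has an action set $\mathcal A_i$ of size $A_i$. We write $\mathcal A=\prod_i\mathcal A_i$, $\mathcal A_{-i}=\prod_{j\ne i}\mathcal A_j$ and $A_\Sigma=\sum_iA_i$. At step $h$, player $i$ receives $R_{i,h}(s,a)\in[0,1]$, and the next state is drawn from $P_h(\cdot\mid s,a)$. For $U:\mathcal S\to\mathbb R$, let $P_hU(s,a)$ be the expectation of $U$ at the next state. Let $\{t\}_+=\max\{t,0\}$.

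### 3.2 Policies and Equilibria

Following Jin et al. (2021), a policy $\pi$ maps a shared random seed and the history of states and played actions to a recommended joint action. A *Markov* policy draws a fresh recommendation from $\pi_h(\cdot\mid s_h)\in\Delta(\mathcal A)$. Let $J_i(\pi)$ be the expected total reward of player $i$.

A *modification* $\phi$ of player $i$ maps the history and that player's recommendation to an action. Write $\phi\diamond\pi$ for the resulting play, and define
$$\mathrm{Gap}_{\rm CE}(\pi)=\max_i\max_\phi\ J_i(\phi\diamond\pi)-J_i(\pi).$$
$\mathrm{Gap}_{\rm CCE}$ is the same maximum over modifications that ignore the recommendation, so $\mathrm{Gap}_{\rm CCE}\le\mathrm{Gap}_{\rm CE}$. A policy with gap at most $\epsilon$ is an $\epsilon$-CE or $\epsilon$-CCE. Every Markov Nash equilibrium is a CE.

### 3.3 Offline RL

For each step $h$, the dataset contains $N$ tuples $(s,a,r,s')$, where $(s,a)\sim\mu_h$, $r$ is the reward vector and $s'\sim P_h(\cdot\mid s,a)$. All tuples are independent, and $\mu$ is unknown. Rewards are rational, and running times suppress a polynomial in their bit length. Let $N_h(s,a)$ be the counts and $\hat P_h$ the empirical kernel. Let $d_h^\pi$ be the law of $(s_h,a_h)$ under $\pi$.

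**Definition 3.1 (Unilateral concentrability).** For a Markov policy $\pi$, let
$$C^\pi=\max_{i,\phi,h}\ \max_{s,a}\frac{d_h^{\phi\diamond\pi}(s,a)}{\mu_h(s,a)},\qquad \Lambda^\pi=\max_{i,\phi,h}\ \sum_{s,a}\frac{d_h^{\phi\diamond\pi}(s,a)}{\mu_h(s,a)}.$$
Here $0/0=0$, and $\phi$ depends only on the step, the state and the recommendation.

For product policies, $C^\pi$ is the coefficient of Cui and Du (2022b).

**Lemma 1.** *We have $\Lambda^\pi\le C^\pi S\max_i|\mathcal A_{-i}|$. If $\pi$ is deterministic, then $\Lambda^\pi\le C^\pi S$.*

*Proof.* Write $d_h^{\phi\diamond\pi}(s,a)=d(s,a_{-i})\,d(a_i\mid s,a_{-i})$. Changing $\phi$ at step $h$ to the constant $a_i$ shows that $d(s,a_{-i})\le C^\pi\mu_h(s,a)$. Summing over $(s,a)$ gives the first claim. If $\pi$ is deterministic, the sum has at most one nonzero term per state. ∎

## 4 Actor-Critic with a Rectified Deviation Penalty

**Why not use backward induction?** A stage game can have many equilibria with different values. Suppose the learner selects one at step $h+1$ that differs from the covered equilibrium. The incentives at step $h$ then change, and every equilibrium of the new stage game may lie outside the data. Theorem 6.1 shows that no efficient selection rule avoids this.

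**Our approach:** We never require a stage game to be in equilibrium. As in WSAC, violations enter the objective through a rectified penalty. The actor minimizes a weighted sum of the penalized critics, and it keeps the weights as its memory.

**Critics.** Fix a rational $\epsilon\in(0,1]$ and a number $\beta\ge1$. Set
$$\eta=\frac{\epsilon}{100H^2},\qquad \xi=\eta^2H,\qquad M=1+2\eta H.$$
Let $R_{m+i,h}=1-R_{i,h}$. For each $c\in[2m]$ we overestimate the return of $R_c$. Critic $i$ is thus optimistic for player $i$, and critic $m+i$ is pessimistic.

Call $(s,a)$ *known* at step $h$ if $N_h(s,a)\ge8H\beta$. Define the monotone affine backup
$$\hat{\mathcal T}_{c,h}U(s,a)=\begin{cases}\big(1+\eta R_{c,h}(s,a)\big)\Big(\hat P_hU(s,a)+\dfrac{\beta}{N_h(s,a)}\Big)&\text{if $(s,a)$ is known,}\\[2mm] M&\text{otherwise.}\end{cases}$$
A critic $U$ represents the value $\eta^{-1}\log U$. Exponential utility as a source of optimism appears in O'Donoghue (2021). Here it has the effect of a variance bonus while keeping the backup affine.

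**Reference policies.** Let $\lceil\cdot\rceil_\xi$ round up to a multiple of $\xi$. Starting from $W_{i,H+1}=1$, define
$$G_{i,h}=\hat{\mathcal T}_{i,h}W_{i,h+1},\qquad W_{i,h}(s)=\Big\lceil\min_{y\in\Delta(\mathcal A_{-i})}\max_{b\in\mathcal A_i}\mathbb E_{a_{-i}\sim y}\,G_{i,h}(s,b,a_{-i})\Big\rceil_\xi .\tag{1}$$
The minimizers form the *threat policy* against player $i$.

**Actor.** A *controller* consists of finite memory sets $\mathcal Z_h$, a law $p\in\Delta(\mathcal Z_1)$, and laws $x_h(s,z)\in\Delta(\mathcal A\times\mathcal Z_{h+1})$. It first draws $z_1\sim p$. At step $h$ it draws $(a,z_{h+1})\sim x_h(s_h,z_h)$ and recommends $a$.

After the first disobedience, by player $i$ say, the others follow the threat policy against $i$ with fresh randomness, and $i$ receives a fixed recommendation. This is a policy in the sense of Section 3.2, because past recommendations are determined by the seed and the history.

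**Rectified penalty.** Given $u_{h+1}:\mathcal S\times\mathcal Z_{h+1}\to\mathbb R^{2m}$ and a state $s$, put $q_c(a,z')=\hat{\mathcal T}_{c,h}[u_{c,h+1}(\cdot,z')](s,a)$. For $x\in\Delta(\mathcal A\times\mathcal Z_{h+1})$, define
$$\begin{aligned}\Psi_{m+i,h}(s,x)&=\mathbb E_x\,q_{m+i},\\ \Psi_{i,h}(s,x)&=\mathbb E_x\,q_i+\sum_{e\in\mathcal A_i}\Big\{\max_{b\in\mathcal A_i}\mathbb E_x\big[\mathbf 1_{a_i=e}\big(G_{i,h}(s,b,a_{-i})-q_i(a,z')\big)\big]\Big\}_+ .\end{aligned}\tag{2}$$
Equivalently,
$$\Psi_{i,h}(s,x)=\sum_{e\in\mathcal A_i}\max\Big\{\mathbb E_x[\mathbf 1_{a_i=e}\,q_i],\ \max_b\mathbb E_x[\mathbf 1_{a_i=e}\,G_{i,h}(s,b,a_{-i})]\Big\}.\tag{3}$$
Every coordinate of $\Psi_h$ is convex and piecewise linear in $x$.

We look for a controller and critics $u_h:\mathcal S\times\mathcal Z_h\to[1,2]^{2m}$ with a small objective in
$$\begin{aligned}\min\quad&\Gamma=\max_i\ \mathbb E_{z\sim p}\big[u_{i,1}(s_1,z)+u_{m+i,1}(s_1,z)\big]\\ \text{s.t.}\quad&u_{H+1}=1,\qquad u_h(s,z)\ge\Psi_h(s,x_h(s,z)).\end{aligned}\tag{4}$$

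Call $U$ *valid at step $h$* if $\hat P_hU+\beta/N_h\ge\exp(P_h\log U)$ at every known pair. The next theorem shows that $\Gamma$ bounds the gap without any coverage assumption.

**Theorem 4.1.** *Let a controller $\hat\pi$ and critics $u$ be feasible in (4). Suppose that, for every $h$, all the functions $W_{i,h+1}$ and $u_{c,h+1}(\cdot,z)$ are valid at step $h$. Then*
$$\eta\,\mathrm{Gap}_{\rm CE}(\hat\pi)\le\Gamma-2-\eta H+2\xi .$$

## 5 Theoretical Analysis of REAC

### 5.1 Main Algorithm

Let $K=\lceil2m/\xi\rceil$ and $\Theta=\{\theta\in\Delta([2m]):K\theta\in\mathbb Z^{2m}\}$. Then
$$|\Theta|\le\binom{K+2m}{2m}=(2H/\epsilon)^{O(m)}.$$
The *grid version* of REAC uses $\mathcal Z_h=\Theta$.

> **Algorithm 1: Rectified Equilibrium Actor-Critic (REAC)**
>
> 1. **Input:** the dataset, $\epsilon$ and $\beta$.
> 2. Compute the threat policies by (1). Set $u_{H+1}=1$.
> 3. For $h=H,\dots,1$, for each $s\in\mathcal S$ and $\theta\in\Theta$:
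>    - **Actor:** $x_h(s,\theta)\leftarrow\arg\min_{x\in\Delta(\mathcal A\times\Theta)}\langle\theta,\Psi_h(s,x)\rangle$.
>    - **Critics:** $u_h(s,\theta)\leftarrow\lceil\Psi_h(s,x_h(s,\theta))\rceil_\xi$.
> 4. Choose $p\in\Delta(\Theta)$ to minimize $\Gamma$.
> 5. **Output:** the controller $\hat\pi=(p,x)$.

Each minimization is a linear program, with ties broken deterministically.

For many players and a short horizon we use the *tree version*. Its memory is the history $z_h=(s_1,a_1,\dots,s_{h-1},a_{h-1})$. It solves (4) exactly as one linear program, which is given in Appendix B.2.

### 5.2 Theoretical Guarantees

Let $F=|\Theta|$ for the grid version and $F=(N+1)^S$ for the tree version. For $\delta\in(0,1)$, set
$$L=\lceil\log(6mNHF/\delta)\rceil,\qquad\beta=3L.$$
Thus $L=\tilde O(m)$ and $L=\tilde O(S)$, respectively.

**Theorem 5.1 (Main Theorem).** *Fix any Markov policy $\pi$. With probability at least $1-\delta$, either version of REAC returns $\hat\pi$ with*
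$$\mathrm{Gap}_{\rm CE}(\hat\pi)\le\mathrm{Gap}_{\rm CE}(\pi)+\frac\epsilon4+\frac{10^4H^3L\Lambda^\pi}{\epsilon N}.$$
*Let $I$ be the input length plus $S+A_\Sigma$. The grid version runs in time $I^{O(1)}(2H/\epsilon)^{O(m)}$, and the tree version in time $I^{O(H)}$.*

The algorithm uses no knowledge of $\pi$ or its coverage. Taking $N\ge2\cdot10^4H^3L\Lambda/\epsilon^2$ gives the following.

**Corollary 5.2.** *Suppose some Markov CE $\pi$ has $\Lambda^\pi\le\Lambda$, and let $D=2SA_\Sigma H\Lambda/\epsilon$. For constant $\delta$, an $\epsilon$-CE can be learned with $D^{O(1)}$ samples in time $D^{O(\min\{m,H\})}$. For two players, the time is polynomial, and it suffices to take*
$$N=\tilde O\big(H^3S(A_1+A_2)C^\pi/\epsilon^2\big).$$

**Remark 5.3.** The bound is linear in $S$ because the actor fixes the next weight vector before it sees the next state. Only $O(m|\Theta|)$ continuation functions occur at each step, so no covering of $\mathbb R^S$ is needed.

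**Remark 5.4.** For a deterministic equilibrium, $\Lambda^\pi\le C^\pi S$ for any number of players. For a mixed one, Lemma 1 only gives a bound involving $\max_i|\mathcal A_{-i}|$. For $m\ge3$, that dependence on the actions can be worse than in Cui and Du (2022b). Also, $\hat\pi$ need not be subgame perfect.

## 6 Computational Lower Bounds

In this section a *learner* receives $\mathcal S$, the action sets, $H$, $\epsilon$ and a number $C$. It may draw tuples at unit cost. Whenever some **deterministic Markov Nash equilibrium** $\pi$ has $C^\pi\le C$, it must return an $\epsilon$-CCE with probability at least $2/3$. Its running time includes the time needed to execute its output for one episode.

This task assumes more and asks for less than Corollary 5.2, which solves it with $\Lambda=CS$.

### 6.1 Memory Is Necessary

**Theorem 6.1.** *There is a constant $\epsilon_0>0$ for which the following holds unless $\mathrm{NP}=\mathrm{RP}$. No polynomial-time learner returns the table of a Markov policy, even for $m=2$, $H=3$, $A_1=A_2=4$, $C=128$ and $\epsilon=\epsilon_0$.*

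### 6.2 The Exponent Is Optimal

**Theorem 6.2.** *Allow any representation of the output policy.*

1. *Unless $\mathrm{NP}=\mathrm{RP}$, no learner runs in time polynomial in $m,H,S,A_\Sigma,C$ and $1/\epsilon$.*
2. *Under the randomized Exponential Time Hypothesis, no learner runs in time*
$$f(m,H)\,\big(SA_\Sigma|\mathcal A|C/\epsilon\big)^{o(\min\{m,H\})}$$
*for a computable function $f$.*

**Remark 6.3.** Part 2 allows $|\mathcal A|$ in the base, so the obstacle is not the size of the joint action space. In the construction, each pair of players forces the policy to remember one number to high precision.

## 7 Conclusion

We determined the computational complexity of learning correlated equilibria offline under unilateral coverage, up to a constant factor in the exponent. A rectified penalty turns the problem into an optimization by a single actor, which takes polynomial time when the number of players or the horizon is fixed. Both the memory of the output and the exponent of the running time are necessary. Function approximation and subgame-perfect guarantees remain open.

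# Supplementary Material

## A Auxiliary Lemmas

Fix the Markov policy $\pi$ of Theorem 5.1, and assume $\Lambda^\pi<\infty$. We define comparison critics that depend on the data only through the counts. Let $u^*_{c,H+1}=1$. Set $q^*_{c,h}=M$ at unknown pairs, and at known pairs set
$$q^*_{c,h}=(1+\eta R_{c,h})\Big(\sqrt{P_h[(u^*_{c,h+1})^2]}+\frac{2\beta}{N_h}+\xi\Big).$$
With $a\sim\pi_h(\cdot\mid s)$, let
$$u^*_{i,h}(s)=\xi+\max_{\varphi:\mathcal A_i\to\mathcal A_i}\mathbb E\,q^*_{i,h}(s,\varphi(a_i),a_{-i}),\qquad u^*_{m+i,h}(s)=\xi+\mathbb E\,q^*_{m+i,h}(s,a).$$

**Lemma 2 (Range).** *The functions $W$ and $u^*$, and the critics $u$ of Algorithm 1, take values in $[1,1.3]$.*

*Proof.* By (1), (3) and the definition of $u^*$, each value is an average of backups plus a number in $[0,\xi]$. The lower bound follows by induction.

At known pairs, $2\beta/N_h\le1/(4H)$. So the values at step $h$ are at most $B_h$, where $B_{H+1}=M$ and $B_h=(1+\eta)(B_{h+1}+\frac1{4H}+2\xi)$. Since $\eta H\le0.01$,
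$$B_h\le e^{0.01}(1.02+0.25+0.0002)<1.3.\qquad∎$$

**Lemma 3.** *Let $\bar U$ be the mean of $n$ independent copies of $U\in[1,2]$. Each of the following holds with probability at least $1-e^{-L}$:*
$$\bar U\ge e^{\mathbb E\log U}-\frac{2L}n,\qquad\bar U\le\sqrt{\mathbb EU^2}+\frac{2L}n.$$

*Proof.* Differentiating twice shows that $t\mapsto\exp(-e^t/2)$ is concave on $[0,\log2]$ and that $t\mapsto\exp(\sqrt t/2)$ is concave on $[1,4]$. By Jensen's inequality,
$$\mathbb Ee^{-U/2}\le\exp\big(-\tfrac12e^{\mathbb E\log U}\big),\qquad\mathbb Ee^{U/2}\le\exp\big(\tfrac12\sqrt{\mathbb EU^2}\big).$$
Apply Markov's inequality to $e^{-n\bar U/2}$ and to $e^{n\bar U/2}$. ∎

**Lemma 4 (Good event).** *With probability at least $1-\delta$, the following hold for all $h$.*

- *(E1) All $W_{i,h+1}$ and $u_{c,h+1}(\cdot,\theta)$ are valid at step $h$ in the grid version. Every $U\in[1,2]^{\mathcal S}$ is valid at step $h$ in the tree version.*
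- *(E2) For all $c$, $\hat{\mathcal T}_{c,h}(u^*_{c,h+1}+\xi)\le q^*_{c,h}$.*
- *(E3) $N_h(s,a)\ge N\mu_h(s,a)/2$ whenever $N\mu_h(s,a)\ge8L$.*

*Proof.* Condition on all sampled state-action pairs and on the data of steps after $h$. This fixes $W_{h+1}$, $u^*_{h+1}$ and the grid critics $u_{h+1}$. The next states recorded at $(h,s,a)$ remain independent with law $P_h(\cdot\mid s,a)$, and at most $N$ pairs are known at step $h$.

The first bound of Lemma 3 gives (E1) for the grid version. The second bound gives (E2).

For the tree version, apply the first bound to the $(N+1)^S$ functions with values in $\{1,1+1/N,\dots,2\}$. Rounding any $U$ up to such a function costs at most $1/N$, and $2L/N_h+1/N\le\beta/N_h$.

For (E3), at most $N$ pairs per step qualify. By the Chernoff bound, each fails with probability at most $e^{-N\mu_h(s,a)/8}\le e^{-L}$.

In total there are at most $NH(2mF+3m+1)\le6mNHF$ events. ∎

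**Lemma 5 (Mixing weights).** *Let $v(s,\theta),v^*(s)\in[1,2]^{2m}$ satisfy $\langle\theta,v(s,\theta)-v^*(s)\rangle\le0$ for all $s\in\mathcal S$ and $\theta\in\Theta$. Then for every $\nu\in\Delta(\mathcal S)$ there is $\kappa\in\Delta(\Theta)$ such that, in every coordinate,*
$$\mathbb E_{\theta\sim\kappa}\mathbb E_{s\sim\nu}\,v(s,\theta)\le\mathbb E_{s\sim\nu}\,v^*(s)+\xi .$$

*Proof.* Every $\vartheta\in\Delta([2m])$ is within $\ell_1$ distance $2m/K\le\xi$ of some $\theta\in\Theta$. The entries of $v-v^*$ lie in $[-1,1]$, so
$$\big\langle\vartheta,\ \mathbb E_\nu[v(s,\theta)-v^*(s)]\big\rangle\le\xi.$$
Apply the minimax theorem to the finite matrix $\mathbb E_\nu[v_c(s,\theta)-v_c^*(s)]$, indexed by $(c,\theta)$. ∎

**Lemma 6 (Value of the comparison critics).** *On (E3), for every player $i$,*
$$u^*_{i,1}(s_1)+u^*_{m+i,1}(s_1)\le2+\eta H+\eta\,\mathrm{Gap}_{\rm CE}(\pi)+20\eta^2H^2+\frac{32H\beta\Lambda^\pi}{N}.$$

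*Proof.* For $c=m+i$, let $\sigma=\pi$. For $c=i$, let $\sigma=\phi\diamond\pi$, where $\phi$ collects the maximizers in the definition of $u^*_i$. In both cases $u^*_{c,h}(s)=\mathbb E_{a\sim\sigma}[\xi+q^*_{c,h}(s,a)]$.

Define $g_h=8\beta/N_h+8\xi$ at known pairs and $g_h=5\eta H$ at unknown pairs. We claim that
$$(\xi+q^*_{c,h})^2\le(1+\eta R_{c,h})^2\big(P_h[(u^*_{c,h+1})^2]+g_h\big).\tag{5}$$
At a known pair, put $X=\sqrt{P_h[(u^*_{c,h+1})^2]}\le1.3$ and $t=2\beta/N_h+2\xi\le1$. Then $\xi+q^*_{c,h}\le(1+\eta R_{c,h})(X+t)$, and $(X+t)^2\le X^2+4t$. At an unknown pair, $(M+\xi)^2\le1+5\eta H$ and $u^*\ge1$. This proves (5).

Apply Jensen's inequality and unroll (5) along $\sigma$. Write $J_c(\sigma)$ for the expected total of $R_c$. Using $(1+\eta)^{2H}\le2$, and $e^t\le1+t+t^2$ for $t\le1$,
$$u^*_{c,1}(s_1)^2\le\mathbb E_\sigma e^{2\eta\sum_hR_{c,h}}+2\sum_h\mathbb E_\sigma g_h\le1+2\eta J_c(\sigma)+4\eta^2H^2+2\sum_h\mathbb E_\sigma g_h .$$

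Next we bound $g_h$.

- At a known pair, $N_h\ge N\mu_h/2$. This follows from (E3) if $N\mu_h\ge8L$, and from $N_h\ge8H\beta\ge8L$ otherwise.
- At an unknown pair, (E3) forces $N\mu_h\le16H\beta$. Hence $5\eta H\le80\eta H^2\beta/(N\mu_h)\le\beta/(N\mu_h)$.

In both cases $g_h\le8\xi+16\beta/(N\mu_h)$. Since $\sqrt{1+t}\le1+t/2$ and $H\xi=\eta^2H^2$,
$$u^*_{c,1}(s_1)\le1+\eta J_c(\sigma)+10\eta^2H^2+\frac{16H\beta\Lambda^\pi}N .$$
Add the bounds for $c=i$ and $c=m+i$, using $J_{m+i}(\pi)=H-J_i(\pi)$. ∎

## B Missing Proofs

### B.1 Proof of Theorem 4.1

Let $\ell_{c,h}=\log(1+\eta R_{c,h})$, so that $\ell_{c,h}\ge\eta R_{c,h}-\eta^2$. We use the following fact repeatedly.

> Suppose $U$ is valid at step $h$, and $\log U$ bounds the expected total of $\ell_c$ from step $h+1$ onward. Then $\log\hat{\mathcal T}_{c,h}U(s,a)$ bounds that total from $(h,s,a)$ onward.

At a known pair this is the definition of validity. At an unknown pair it holds because $\log M\ge H\log(1+\eta)$.

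Fix a player $i$ and a modification $\phi$. We argue by backward induction. Throughout, we condition on the entire past, including earlier recommendations and the current memory.

*After player $i$ has disobeyed.* The others' actions are drawn afresh, independently of player $i$'s action. By the fact, Jensen's inequality and (1), the expected remaining total of $\ell_i$ is at most $\log W_{i,h}(s)$.

*Before any disobedience.* On each recommendation $e$, player $i$ either obeys or plays some $b\ne e$. Given $(a,z')$, the remaining total is at most $\log q_i(a,z')$ in the first case and $\log G_{i,h}(s,b,a_{-i})$ in the second. By Jensen's inequality and (3), its expectation is at most
$$\log\Psi_{i,h}(s,x_h(s,z))\le\log u_{i,h}(s,z).$$

*When everyone obeys.* The same argument bounds the expected remaining total of $\ell_{m+i}$ by $\log u_{m+i,h}(s,z)$.

Since $\log t\le t-1$ and $H\eta^2=\xi$, we obtain
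$$\eta J_i(\phi\diamond\hat\pi)-\xi\le\mathbb E_p\,u_{i,1}(s_1,z)-1,\qquad\eta\big(H-J_i(\hat\pi)\big)-\xi\le\mathbb E_p\,u_{m+i,1}(s_1,z)-1 .$$
Add these inequalities and maximize over $i$ and $\phi$. ∎

### B.2 Proof of Theorem 5.1

**Reducing the action set.** At $(h,s)$, call a joint action *far* if it differs from every known joint action in at least two coordinates. At most $NA_\Sigma$ joint actions are not far.

A far action $a$ has $q_c(a,z')=M$ and $G_{i,h}(s,b,a_{-i})=M$ for all $c,z',i,b$. Far actions are therefore interchangeable in (1) and (2). We keep a single one, if one exists, and find it by scanning at most $NA_\Sigma+1$ joint actions. Call the resulting set $\mathcal B_h(s)$. Restricting every program to $\mathcal B_h(s)$, or to its projection on $\mathcal A_{-i}$, changes no optimal value.

**Running time of the grid version.** It solves $O(HS(m+|\Theta|))$ linear programs, each of size polynomial in $I|\Theta|$. Rounding to multiples of $\xi$ prevents bit lengths from growing across steps. This gives the stated time.

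**The tree program.** Histories use actions in $\mathcal B_h(s)$. Introduce weights $w(z)\ge0$ with
$$w(\emptyset)=1,\qquad\sum_aw(z,s,a)=w(z)\quad\text{for all }z,s.$$
The actor plays $a$ with probability $w(z,s,a)/w(z)$. Introduce also the variables $Y(s,z)=w(z)u_h(s,z)$. They satisfy $w(z)\le Y_c(s,z)\le2w(z)$, with $Y_c(s,z)=w(z)$ at step $H+1$.

For $z'=(z,s,a)$ and a known pair $(s,a)$,
$$w(z')\,q_c(a,z')=(1+\eta R_{c,h})\Big(\sum_{s'}\hat P_h(s'\mid s,a)\,Y_c(s',z')+\frac{\beta\,w(z')}{N_h}\Big).$$
For an unknown pair, the left side equals $Mw(z')$. Both expressions are linear in $(w,Y)$.

After multiplication by $w(z)$, each constraint of (4) therefore bounds a sum of maxima of linear forms by a variable. So (4) is a linear program of size $I^{O(H)}$. Memories with $w(z)=0$ are never reached and are discarded.

**The threat values.** From now on, work on the event of Lemma 4. We show by backward induction that $W_{i,h}\le u^*_{i,h}$. If this holds at step $h+1$, then monotonicity and (E2) give
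$$G_{i,h}\le q^*_{i,h}.\tag{6}$$
In (1), take $y$ to be the marginal of $\pi_h(\cdot\mid s)$ on $\mathcal A_{-i}$. Constant maps $\varphi$ are allowed in the definition of $u_i^*$, so $W_{i,h}\le u^*_{i,h}$.

Now suppose that $x$ has action marginal $\pi_h(\cdot\mid s)$, and that $\mathbb E_x[q_c\mid a]\le q^*_{c,h}(s,a)$ for all $c$ and $a$. Then (3) and (6) give
$$\Psi_h(s,x)\le u^*_h(s)-\xi .\tag{7}$$

**Comparison for the grid version.** We show by backward induction that
$$\langle\theta,u_h(s,\theta)\rangle\le\langle\theta,u_h^*(s)\rangle\quad\text{for all }s\in\mathcal S,\ \theta\in\Theta.\tag{8}$$
This is trivial at step $H+1$. Assume it at step $h+1$.

For each known $(s,a)$, apply Lemma 5 with $\nu=\hat P_h(\cdot\mid s,a)$ to obtain $\kappa_a$. For unknown pairs, choose $\kappa_a$ arbitrarily. The backup is affine and monotone, so (E2) gives
$$\mathbb E_{\theta'\sim\kappa_a}\,q_c(a,\theta')\le q^*_{c,h}(s,a).$$
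Hence $x(a,\theta')=\pi_h(a\mid s)\kappa_a(\theta')$ satisfies (7). The actor's choice has no larger $\theta$-weighted score, and rounding adds at most $\xi$. This proves (8).

Applying Lemma 5 at step 1, with $\nu$ the point mass at $s_1$, yields
$$\Gamma\le\max_i\big[u^*_{i,1}(s_1)+u^*_{m+i,1}(s_1)\big]+2\xi .\tag{9}$$

**Comparison for the tree version.** Take the controller that follows $\pi$, with far actions merged, and set $u_h(s,z)=u^*_h(s)$. By Lemma 2, (E2) and (7), this is feasible in (4). So (9) holds for this version too.

**Conclusion.** By (E1), Theorem 4.1 applies. Combining it with (9) and Lemma 6,
$$\eta\,\mathrm{Gap}_{\rm CE}(\hat\pi)\le\eta\,\mathrm{Gap}_{\rm CE}(\pi)+20\eta^2H^2+4\xi+\frac{96HL\Lambda^\pi}N .$$
Use $\xi\le\eta^2H^2$ and divide by $\eta=\epsilon/(100H^2)$. ∎

### B.3 Proof of Theorem 6.1

We use the following result of Feige (1998). Consider 3CNF formulas in which each clause has three distinct variables and each variable occurs in exactly five clauses. For some constant $\alpha>0$, it is NP-hard to distinguish satisfiable formulas from those in which at most a $1-\alpha$ fraction of the clauses can be satisfied.

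Take such a formula with $n$ variables and $5n/3$ clauses. Let $\epsilon_0=\alpha/33$.

**The game.** Both players have actions $\{0,1,2,3\}$. One action $b^\star$ is hidden from the learner. Rewards not listed below are zero.

- *Step 1.* The next state has law $\rho$. It is a uniform clause with probability $1/2$, and a uniform variable otherwise.
- *Step 2.* A clause is owned by player 1 and lists its three literals. A variable $X$ is owned by player 2 and lists $(X,\neg X,\neg X)$. If the owner plays $t\ge1$, the game moves to the $t$-th listed literal. If the owner plays $0$, the owner receives 1. In that case the game moves to a trap $\dagger_j$ if the other player $j$ also plays $0$, and to a sink otherwise.
- *Step 3.* At a literal, player $i$ receives 1 if the joint action is $(i,i)$. At $\dagger_j$, player $j$ receives 1 for playing $b^\star$.

In the data, joint actions are uniform. The state law is $\rho$ at step 2. At step 3, half the mass is on the sink and half is uniform on the $2n$ literals. The data can be sampled in polynomial time, and their law does not depend on $b^\star$.

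**A covered equilibrium.** Suppose the formula has a satisfying assignment. Let player 1 choose a true literal in each clause, and let player 2 choose the false literal of each variable. The non-owner plays 1. The joint action is $(1,1)$ at true literals and $(2,2)$ at false ones.

An owner receives 1, which is the most possible. A non-owner receives 0 under every deviation. This is therefore a deterministic Nash equilibrium, and no unilateral deviation reaches a trap.

Under any policy, a given literal is reached with probability at most $\frac{3}{2n}+\frac1{2n}=\frac2n$. Each of its joint actions has data mass $\frac1{64n}$. All other ratios are at most 32, so the coefficient is at most 128.

**Decoding.** Draw $b^\star$ uniformly. It is independent of the output $\hat\pi$. At each trap, at most one action of its beneficiary has probability above $1/2$. So with probability at least $1/2$, both beneficiaries play $b^\star$ with probability at most $1/2$. With probability at least $1/6$, this holds and $\hat\pi$ is also an $\epsilon_0$-CCE. Assume both.

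For a state $s$ at step 2, let $V(s)$ be the owner's value and $\chi(s)$ the probability that the owner plays 0. Let $w_i(\ell)=\hat\pi_3((i,i)\mid\ell)$.

Consider the deviation of player $i$ that plays $0$ at step 2, plays $i$ at literals, and plays $b^\star$ at traps. At a literal it earns at least $w_i(\ell)$. It therefore gains $1-V(s)$ at the states that $i$ owns, and at least $\chi(s)/2$ at the others. Summing over both players,
$$\sum_s\rho(s)\big(1-V(s)+\chi(s)/2\big)\le2\epsilon_0 .$$

Every term is nonnegative. Call $s$ *bad* if its owner $i$ has $w_i(\ell)\le1/2$ for all listed literals. A bad state has $V(s)\le\chi(s)+(1-\chi(s))/2$, so its bracket is at least $1/2$. Hence at most an $8\epsilon_0$ fraction of the clauses are bad, and likewise for the variables.

Set $X$ to true exactly when $w_1(X)>1/2$. Consider a clause that is not bad and contains no bad variable. It has a literal $\ell$ with $w_1(\ell)>1/2$.

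- If $\ell=X$, the clause is satisfied.
- If $\ell=\neg X$, then $w_2(\neg X)<1/2$. Since $X$ is not bad, $w_2(X)>1/2$. So $X$ is false, and the clause is satisfied.

Bad variables touch at most a $24\epsilon_0$ fraction of the clauses. The assignment thus satisfies at least a $1-32\epsilon_0>1-\alpha$ fraction.

Run the learner within its time bound, and accept if the decoded assignment satisfies more than a $1-\alpha$ fraction. This never accepts a no-instance, and it accepts a satisfiable formula with probability at least $1/6$. ∎

### B.4 Proof of Theorem 6.2

We reduce from $k$-Clique on a simple graph with vertex set $[n]$, where $2\le k\le n$ and $n\ge100$. This problem is NP-hard. Under the Exponential Time Hypothesis it has no $f(k)n^{o(k)}$ algorithm for computable $f$ (Chen et al., 2006). Their reduction is deterministic, so the randomized hypothesis excludes bounded-error algorithms as well.

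**The game.** Let $H=k+3$, $m=2k+3$ and $\epsilon=n^{-8}$. The players are:

- a *chooser*, whose actions are the edges of the graph in both orientations;
- two *guards* $j^+$ and $j^-$ for each $j\in[k]$, with actions $\{0,1\}$;
- two *sentinels*, with actions $\{0,\dots,24H-1\}$.

A guard or sentinel *objects* by playing a nonzero action. The states are a start state, the vertices, the pairs $j<l$ in $[k]$, an absorbing sink, and a trap. Put
$$f^+(v)=v/n,\qquad f^-(v)=1-(v/n)^2 .$$
At a step $h\le k+2$, outside the sink and the trap, the rules are as follows.

- *No objection.* If $h\le k$, the next state is the first endpoint $v_h$ of the chosen edge. If $h=k+1$, the next state is a uniform pair $\Pi$. If $h=k+2$, the state is $(j,l)$ and the chosen edge is $(V_j,V_l)$, then guards $j^\pm$ receive $f^\pm(V_j)$ and guards $l^\pm$ receive $f^\pm(V_l)$. The game then moves to the sink.
- *One objection.* The game moves to the sink. If the objector is $j^\pm$ and $h=j+1$, it receives $\frac2kf^\pm(v_j)$, where $v_j$ is the current state.
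- *Two or more objections.* The game moves to the trap.

At the trap, a sentinel receives 1 for playing a hidden action $b^\star$, and the game moves to the sink. All other rewards are zero, and all unspecified transitions lead to the sink.

Let $\mu_h$ be uniform over the pairs $(s,a)$ in which $s$ is not the trap and $a$ has at most one objection. The data do not depend on $b^\star$.

**A covered equilibrium.** Suppose $v_1,\dots,v_k$ is a clique. Let nobody object, and let the chooser select and report these vertices.

Guard $j^\pm$ earns $\frac2kf^\pm(v_j)$ in expectation. Objecting gives it either the same amount or zero. The chooser and the sentinels earn zero under every unilateral deviation. This is therefore a deterministic Markov Nash equilibrium.

Its deviations stay in the support of $\mu$, so we may take $C$ to be the size of that support. Thus $S,A_\Sigma,C\le n^{O(1)}$ and $|\mathcal A|\le4^kn^{O(1)}$.

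Assume from now on that a clique exists, and let $\hat\pi$ be the learner's output. Let $E$ be the event that nobody objects during steps $1,\dots,k+2$ under $\hat\pi$, and let $\zeta=\Pr(E^c)$. We couple each deviation with obedient play by using the same seed and the same pair $\Pi$, drawn in advance.

**Step 1: objections are rare.** At the first objection, at least one of the two sentinels faces an objector other than itself. Hence there are a sentinel and a step $h$ with the following property. With probability at least $\zeta/(2H)$, the first objection occurs at step $h$ and includes another player.

Let this sentinel play 0 before step $h$, object at step $h$, and then play $b^\star$. It earns at least $\zeta/(2H)$.

Draw $b^\star$ uniformly. It is independent of $\hat\pi$, of $\zeta$ and of the choice of sentinel. Averaged over $b^\star$, that sentinel's obedient payoff is at most $\zeta/(24H)$. By Markov's inequality, it is at most $\zeta/(4H)$ with probability at least $5/6$. So with probability at least $1/2$,
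$$\mathrm{Gap}_{\rm CCE}(\hat\pi)\le\epsilon\qquad\text{and}\qquad\zeta\le4H\epsilon\le12n\epsilon .\tag{10}$$
Assume (10) below.

**Step 2: reports agree with selections.** Fix $j$, a vertex $v$ and a sign. Let guard $j^\pm$ object at step $j+1$ if the state is $v$, and otherwise always play 0. Outside $E$, this loses at most 1. Therefore
$$\mathbb E\Big[\mathbf 1_E\mathbf 1_{v_j=v}\Big(\tfrac2kf^\pm(v)-\mathbf 1_{j\in\Pi}f^\pm(V_j)\Big)\Big]\le\epsilon+\zeta .$$
The event $\{v_j=v\}$ is independent of $\Pi$, and $\Pr(j\in\Pi)=2/k$. So replacing $2/k$ by $\mathbf 1_{j\in\Pi}$ changes the left side by at most $\zeta$:
$$\mathbb E\big[\mathbf 1_E\mathbf 1_{v_j=v}\mathbf 1_{j\in\Pi}\big(f^\pm(v)-f^\pm(V_j)\big)\big]\le\epsilon+2\zeta\le25n\epsilon .\tag{11}$$
Combine the two signs of (11) using the identity
$$\frac{2v}n\big(f^+(v)-f^+(V)\big)+\big(f^-(v)-f^-(V)\big)=\frac{(V-v)^2}{n^2}.$$
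The right side is nonnegative, and it is at least $n^{-2}$ when $V\ne v$. Hence
$$\Pr(E,\ v_j=v,\ j\in\Pi,\ V_j\ne v)\le75n^3\epsilon .$$
Summing over $j$ and $v$, the probability that $E$ holds and some report differs from its selection is at most $75n^5\epsilon$.

**Step 3: the selections form a clique.** Let $E'$ be the event that $v_1,\dots,v_k$ are all selected and do not form a $k$-clique. On $E'$, some pair $(v_j,v_l)$ is not an edge. Since $\Pi$ is independent of the selections, it picks such a pair with conditional probability at least $2/n^2$. When it does, either $E$ fails or a report differs from its selection. Thus
$$\Pr(E')\le\frac{n^2}2\big(\zeta+75n^5\epsilon\big)\le\frac{38}n .$$
One simulated episode of $\hat\pi$ therefore reveals a clique with probability at least $1-\zeta-38/n\ge1/2$.

Run the learner within its time bound, simulate one episode, and accept if the selected vertices form a clique. This never accepts a graph without a $k$-clique, and it accepts a graph with one with probability at least $1/4$. A learner as in part 1 would place Clique in RP. Since $\min\{m,H\}=k+3$, a learner as in part 2 would decide $k$-Clique in time $f'(k)n^{o(k)}$ for a computable $f'$. ∎
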